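\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}{Example}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\LD}{L_{\mathcal{D}}^*}
\newcommand{\TT}{\mathcal{T}_1}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Rademacher Early Stopping Rule with $L_1$-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that is trained for too long may fit its sample at the expense of new data. For linear regression by gradient flow, Hoang, Berret, Bruneau and Fribourg define a stopping time $t^+$ that can be computed before training. Their main result compares $t^+$ with the time $t^*$ at which a Rademacher bound stops decreasing, and encloses $t^+$ between two logarithmic estimates. This note gives a shorter, self-contained proof of the whole result. The bound is touched from below by a smooth function whose slope is their criterion up to a constant factor. No norm has to be differentiated to obtain the criterion, and the comparison of $t^+$ with $t^*$ needs no case analysis. The proof also covers data for which the derivative of the bound changes sign without vanishing, as illustrated on an example.
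\end{abstract}

\section{Introduction}

The population loss of a predictor is its mean error under the data distribution $\mathcal{D}$. Training only sees the empirical loss, measured on $n$ samples. Rademacher complexity (RC) controls the gap between the two \citep{BM02}, which suggests halting the training at the first time $t^*$ when the sum $\LD$ of the empirical loss and a complexity term ceases to decrease.

For linear models trained by gradient flow (GF), \citet{HBBF26} estimate $t^*$ by a time $t^+$, defined from an explicit function $\Phi$ on an initial interval $[0,\tau_1)$. Their main result, the proposition of their Section~3.2, is Proposition~\ref{prop:main} below. We obtain it from the two identities
\[
\Phi=-n\,\frac{d\LD}{dt},\qquad t^+=\min(t^*,\tau_1),
\]
and from the fact that a weighted mean lies between its extreme terms. Sections~\ref{sec:prelim} and~\ref{sec:main} set up the statement, and Section~\ref{sec:ex} gives an example. The proof is in the Appendix, and relies on none of the cited works.

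\subsection*{Comparison with related work}

Stopping rules based on RC bounds were studied for neural networks by \citet{XCJF24,XCF25}. The only earlier proof of Proposition~\ref{prop:main} known to us is in Appendices~B and~C of \citet{HBBF26}. That proof is already elementary, and we simplify it in two places.

First, it rests on a separate proposition in which the two norms in $\LD$ are differentiated one after the other. This use of the chain rule leaves aside the times at which a residual vanishes. We use instead a single smooth minorant of $\LD$, which is available at all times. The device is the classical proof of the envelope theorem (see, e.g., \citealp{MS02}).

Second, it compares $t^+$ with $t^*$ by three arguments. One gives $t^+\le t^*$, treating $t^*$ as the least zero of the derivative. The other two settle the cases $t^*<\tau_1$ and $t^*\ge\tau_1$. We replace all three by identifying the set of which $t^+$ is the supremum. No zero of the derivative is needed, and there may be none (Example~\ref{ex:corner}).

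The definitions, the regrouping of the eigenmodes in~\eqref{eq:slope}, and the comparison of each leading exponential with the two extreme ones are taken from \citet{HBBF26}.

\subsection*{Notation}

We keep the symbols of \citet{HBBF26} where possible. Thus $[n]=\{1,\dots,n\}$, and $\bK^\dagger$ is the Moore--Penrose inverse of $\bK$. The function $\sgn$ acts entrywise, with $\sgn(0)=1$. A prime denotes a time derivative, and $\inf\emptyset=\infty$.

\section{Preliminary Results}\label{sec:prelim}

\subsection{The Rademacher criterion}

Fix samples $(\bh_i,y_i)\in\mathbb{R}^m\times\mathbb{R}$ for $i\in[n]$, and a constant $C>0$. Let $\bK\in\mathbb{R}^{n\times m}$ have rows $\bh_i^\top$, and put $\bH=\bK\bK^\top$ and $\by=(y_1,\dots,y_n)$. A weight vector $\ba\in\mathbb{R}^m$ has residual $\bv=\bK\ba-\by$, and is assessed by
\begin{equation}\label{eq:L}
\LD=\frac1n\|\bv\|_1+\frac{2C}{\sqrt n}\|\ba\|_2 .
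\end{equation}
The second term comes from the RC of linear predictors when $C^2\ge\mathbb{E}\|\bh\|_2^2$. This only motivates~\eqref{eq:L}: the result below is deterministic.

\subsection{The gradient flow}\label{ss:gf}

The GF of $\frac12\|\bv\|_2^2$, started at $\ba(0)=0$, satisfies
\begin{equation}\label{eq:flow}
\ba'=-\bK^\top\bv,\qquad \bv'=\bK\ba'=-\bH\bv .
\end{equation}
Let $\bP_1,\dots,\bP_n$ be orthonormal eigenvectors of $\bH$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. The second equation gives
\begin{equation}\label{eq:modes}
\bv(t)=\sum_{i\in[n]}\bw_i e^{-\lambda_i t},\qquad \bw_i=\bigl(\bP_i^\top\bv(0)\bigr)\bP_i .
\end{equation}
The first keeps $\ba$ in the range of $\bK^\top$, where $\bK^\dagger\bK$ is the identity. Hence $\bK^\dagger(\bv+\by)=\ba$. Put
\begin{equation}\label{eq:Psi}
\bs=\sgn(\bv),\qquad
\bu=\frac{\bK^\dagger(\bv+\by)}{\|\bK^\dagger(\bv+\by)\|_2}=\frac{\ba}{\|\ba\|_2},\qquad
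\Psi=-\frac{2C}{\sqrt n}\,\bu^\top\bK^\top\bv .
\end{equation}
The time to be estimated is
\begin{equation}\label{eq:tstar}
t^*=\inf\Bigl\{t\ge0:\ \frac{d\LD}{dt}(t)\ge0\Bigr\}.
\end{equation}

The next two remarks spell out conventions that the original statement uses implicitly.

\begin{remark}[domain of $\Psi$]
We assume $\bK^\top\by\ne0$, since otherwise $\ba\equiv0$ and $\Psi$ is nowhere defined. The quadratic loss is then nonincreasing with negative initial slope, so $\ba(t)\ne\ba(0)=0$ for $t>0$. At $t=0$, the vector $\bu$ is given its limiting value $\bK^\top\by/\|\bK^\top\by\|_2$.
\end{remark}

\begin{remark}[corners]\label{rk:corner}
The symbol $d\LD/dt$ is the ordinary derivative at every $t>0$ where this exists. At the remaining times, including $t=0$, it has the value that \citet{HBBF26} assign to it, namely $-\frac1n\bs^\top\bH\bv+\Psi$.
\end{remark}

\section{The Estimate $t^+$ of $t^*$}\label{sec:main}

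\subsection{Definition of the estimate}

Fix any $\alpha\in[n]$, thought of as the number of large eigenvalues, and define
\begin{gather*}
\Gamma_i(t)=\bs(t)^\top\bH\bw_i\quad(i\in[\alpha]),\qquad
\Gamma(t)=\sum_{i\in[\alpha]}\Gamma_i(t),\qquad
\Delta(t)=\bs(t)^\top\bH\sum_{j>\alpha}\bw_je^{-\lambda_jt},\\
\Omega(t)=n\Psi(t)-\Delta(t),\qquad
\Phi(t)=\sum_{i\in[\alpha]}\Gamma_i(t)e^{-\lambda_it}-\Omega(t).
\end{gather*}
Let $\TT=[0,\tau_1)$, with $0<\tau_1\le\infty$, be an interval of \emph{sign-invariance}: each of $\Gamma_1,\dots,\Gamma_\alpha,\Omega$ is either positive throughout $\TT$ or nonpositive throughout $\TT$. Let $I_-(\TT)$ be the set of $i\in[\alpha]$ with $\Gamma_i\le0$ on $\TT$. The stopping time and its logarithmic estimates are
\begin{align}
t^+&=\sup\bigl\{s\in\TT:\ \Phi(t)>0\ \text{ for all }t\in[0,s)\bigr\},\label{eq:tplus}\\
t_i^+&=\sup\Bigl\{s\in\TT:\ t<\frac1{\lambda_i}\ln\frac{\Gamma(t)}{\Omega(t)}\ \text{ for all }t\in[0,s)\Bigr\}\qquad(i\in\{1,\alpha\}).\label{eq:ti}
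\end{align}

\subsection{Comparison of the stopping times}

\begin{proposition}[\citealp{HBBF26}]\label{prop:main}\leavevmode
\begin{enumerate}
\item[(a)] For every $t\ge0$, we have $\frac{d\LD}{dt}(t)<0$ if and only if $\Phi(t)>0$.
\item[(b)] We have
\[
t^+=\sup\Bigl\{s\in\TT:\ \frac{d\LD}{dt}(t)<0\ \text{ for all }t\in[0,s)\Bigr\}=\min(t^*,\tau_1).
\]
Thus $t^+\le t^*$, with $t^+=t^*<\tau_1$ if $t^*\in\TT$, and $t^+=\tau_1\le t^*$ if $t^*\notin\TT$.
\item[(c)] If $I_-(\TT)=\emptyset$ and $\Omega(0)>0$, then $t_1^+$ and $t_\alpha^+$ are well defined and
\[
t_1^+\le t^+\le t_\alpha^+ .
\]
\end{enumerate}
\end{proposition}

\begin{remark}
The original statement also assumes $\Phi(0)>0$, or equivalently $\Gamma(0)>\Omega(0)$. The proof below does not use this.
\end{remark}

\section{Example}\label{sec:ex}

The following example is not needed for the proof. It shows why the proof avoids zeros of the derivative.

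\begin{example}[a minimum at a corner]\label{ex:corner}
Take $m=1$, $n=9$, $C=1$, $\alpha=1$, all inputs equal to $1$, and $\by=(1,1,1,4,4,4,4,4,4)$. Then $\lambda_1=9$, $\Delta=0$, and
\[
a(t)=3(1-e^{-9t}),\qquad \LD(t)=\frac{8+|a(t)-1|}{3},\qquad \Omega(t)=162\,e^{-9t}.
\]
The weight reaches $1$ at $t_0=\frac19\ln\frac32$. For $t<t_0$ we have $\Gamma=243$ and $\Phi=81e^{-9t}$. For $t\ge t_0$ we have $\Gamma=81$ and $\Phi=-81e^{-9t}$. So we may take $\tau_1=\infty$, all the original hypotheses hold, and $t_1^+=t^+=t^*=t_0$. However, neither $\Phi$ nor $d\LD/dt$ has a zero.

The example also shows that the convention of Remark~\ref{rk:corner} cannot be replaced by a one-sided derivative. At $t_0$, both $\Phi$ and the left derivative of $\LD$ are negative. After changing $\by$ into $-\by$, both $\Phi$ and the right derivative are positive there. Either choice would therefore make (a) false.
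\end{example}

\section{Final Remarks}

The time $t^+$ is exactly $t^*$ truncated at $\tau_1$, and sign-invariance matters only for the enclosure~(c). To compute $t^+$, one should look for the first loss of positivity of $\Phi$, which need not occur at a root.

The proof uses little about the two norms in~\eqref{eq:L}. It needs only that $\bs(t)$ and $\bu(t)$ define linear forms that lie below these norms and agree with them at $\bv(t)$ and $\ba(t)$. It therefore applies to any other pair of norms, with $\bs$ and $\bu$ chosen in this way.

\appendix
\section{Proof of Proposition~\ref{prop:main}}

\begin{proof}
(a) Fix $t\ge0$, and consider the smooth function
\[
\ell(s)=\frac1n\,\bs(t)^\top\bv(s)+\frac{2C}{\sqrt n}\,\bu(t)^\top\ba(s)\qquad(s\ge0).
\]
As $\bs(t)$ has entries $\pm1$ and $\bu(t)$ is a unit vector, $\ell(s)\le\LD(s)$ for all $s$. Equality holds at $s=t$ by~\eqref{eq:Psi}. From~\eqref{eq:flow} and~\eqref{eq:modes},
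\begin{equation}\label{eq:slope}
-n\,\ell'(t)=\bs(t)^\top\bH\bv(t)-n\Psi(t)
=\sum_{i\in[\alpha]}\Gamma_i(t)e^{-\lambda_it}+\Delta(t)-n\Psi(t)=\Phi(t).
\end{equation}
Since $\LD-\ell$ has a minimum at $t$, we get $\frac{d\LD}{dt}(t)=\ell'(t)$ whenever $t>0$ and the derivative exists. At the other times, this equality is the convention of Remark~\ref{rk:corner}. Hence $\Phi=-n\,d\LD/dt$.

\medskip
(b) By (a) and the definition~\eqref{eq:tstar} of $t^*$ as an infimum,
\[
\Phi>0\ \text{ on }[0,s)\iff \frac{d\LD}{dt}<0\ \text{ on }[0,s)\iff s\le t^* .
\]
So both suprema are taken over $\{s\in[0,\tau_1):s\le t^*\}$, and equal $\min(t^*,\tau_1)$.

\medskip
(c) By sign-invariance, $\Omega$ and all the $\Gamma_i$ are positive on $\TT$. Since $\Gamma_\alpha=\lambda_\alpha\bs^\top\bw_\alpha$, also $\lambda_\alpha>0$, so~\eqref{eq:ti} makes sense. For $t\in\TT$, the inequality $\Phi(t)>0$ says that the mean of the numbers $e^{-\lambda_it}$, $i\in[\alpha]$, with weights $\Gamma_i(t)/\Gamma(t)$, exceeds $\Omega(t)/\Gamma(t)$. This mean lies in $[e^{-\lambda_1t},e^{-\lambda_\alpha t}]$, so
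\[
t<\frac1{\lambda_1}\ln\frac{\Gamma(t)}{\Omega(t)}
\ \Longrightarrow\ \Phi(t)>0\ \Longrightarrow\
t<\frac1{\lambda_\alpha}\ln\frac{\Gamma(t)}{\Omega(t)} .
\]
The sets defining $t_1^+$, $t^+$ and $t_\alpha^+$ are therefore nested in this order, and $t_1^+\le t^+\le t_\alpha^+$.
\end{proof}

\end{document}
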